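\documentclass[a4paper,11pt]{article}
\usepackage[a4paper,hmargin={2.5cm,2.5cm},vmargin={3cm,3cm}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\textbf{Compressed sensing along curved trajectories:\\ the sharp number of spiral shots in MRI}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that, up to logarithms of $s$, the Fourier transform along $s^{2/3}$ randomly rotated copies of a spiral suffices to recover all $s$-sparse images stably by basis pursuit, whatever the resolution. No decoder achieves a smaller exponent with non-crossing shots of bounded length and curvature. Radial spokes need about $s$ shots, and so do spirals rotated by a constant increment such as the golden angle. For twisted shots in three dimensions the sharp exponent for restricted isometry is $5/6$. For images that are sparse by levels in a wavelet basis we derive an explicit optimal density of spirals.
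\end{abstract}

\section{Introduction}

Compressed sensing (CS) reconstructs a vector $x$ with at most $s$ non-zero entries from incomplete data $y$. If $\|Ax-y\|\le\eta$, the standard decoder is basis pursuit:
\begin{equation}\label{BP}
\min_z\|z\|_1\quad\text{subject to}\quad\|Az-y\|\le\eta .
\end{equation}
When $A$ samples the Fourier transform at independent random points, $s$ samples suffice, up to logarithms, for $A$ to be almost isometric on all $s$-sparse vectors \cite{CT,RV}. This restricted isometry property (RIP) makes recovery uniform in $x$ and stable under noise. Wavelet sparsity is accommodated by sampling with a variable density \cite{AHPR}.

An MRI scanner does not measure isolated points. It follows smooth curves in k-space, called shots, and the duration of an examination is governed by their number. One way to transfer the theory is to join random points by a tour \cite{CCKW}. Another is to treat each shot as a block of rows \cite{BBW1,BBW2,ABB}. Ciuciu and Kazeykina \cite{CK} extended the block theory to the anisotropic matrices of non-Cartesian MRI. Their bound concerns one signal with random signs and involves an abstract coherence. They leave open the problem which motivated it: to find explicit optimal strategies for radial, spiral and related acquisitions.

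For radial spokes, or equivalently for the Radon transform, Alberti, Felisi, Santacesaria and Trapasso \cite{AFST} proved uniform recovery from about $s$ spokes. Such a bound counts a whole shot as one sample. It gives nothing for an $N\times N$ image with an edge, for which $s\gtrsim N$, since $O(N)$ shots already reach the Nyquist rate. For spirals, Jaming, Negreira and Romero \cite{JNR} proved a negative result: an undersampled Archimedean spiral approximately aliases compressible images. They point to the need for randomness.

Here we find the number of shots, up to logarithms. For a planar arm whose highest order of contact with a tangent line is $k$, it is $s^{k/(k+1)}$. Spirals have $k=2$ and spokes have $k=\infty$. The gain requires irregular rotation angles as well as curvature. For an image with $O(N)$ edge pixels, it reduces the number of shots from $N$ to about $N^{2/3}$.

The exponents come from Fourier restriction theory: $2/3$ corresponds to the $L^6$ estimate of Stein and Tomas \cite{To,St}, and $5/6$ to the $L^{12}$ estimate for space curves \cite{Dr}. The exponent $2/3$ also governs tours of bounded curvature through random points \cite{SFB}, and restriction estimates for the set of \emph{missing} frequencies were applied to signal recovery in \cite{IM}. For one fixed signal with random signs, inserting the Stein--Tomas estimate into the oracle bound of Adcock, Boyer and Brugiapaglia \cite[Theorem~3.8]{ABB} would already give the exponent $2/3$, with logarithms of the resolution. The difficulty is uniformity. There are far fewer than $s$ random angles, so a union bound over supports is impossible. We split the Gram matrix of a shot into a near field and a far field, following Tomas. We then show that the far fields of all shots can be estimated from a subsample of $x$ which is much smaller than its support.

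Section~2 fixes the notation and Section~3 states the upper and lower bounds, which are proved in Section~4. Section~5 treats wavelets and optimal densities. The classical inequalities that we use are stated in the Appendix.

\section{Notation}

Let $d\in\{2,3\}$, $Q=[-\frac12,\frac12]^d$ and $e(t)=\exp(2\pi it)$. An image is a vector $x\in\ell^1(\Z^d)$, with Fourier transform $\hat x(\xi)=\sum_ax_ae(-a\cdot\xi)$. This covers all finite resolutions at once. We write $x_S$ for the restriction of $x$ to $S$, $M_S$ for the $S\times S$ submatrix of $M$, and $\|M\|$, $\|M\|_F$ for the operator and Frobenius norms. To a finite positive measure $\nu$ on $\R^d$ we associate
\[
\hat\nu(z)=\int e(z\cdot\xi)\,d\nu(\xi),\qquad W_\nu=\big(\hat\nu(a-a')\big)_{a,a'\in\Z^d},\qquad\text{so that}\quad\langle W_\nu x,x\rangle=\int|\hat x|^2d\nu .
\]

A \emph{shot} is a curve $\gamma:[0,1]\to\R^d$ together with an integrable weight $w\ge0$ that vanishes where $\gamma\notin Q$. Its measure $\nu$ is the image of $w\,dt$ under $\gamma$. The sensing operator of $m$ shots is
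\begin{equation}\label{Adef}
Ax=\frac1{\sqrt m}\big(\sqrt{w_j}\;\hat x\circ\gamma_j\big)_{j=1}^m\in L^2([0,1])^m,\qquad\|Ax\|^2=\frac1m\sum_{j=1}^m\int|\hat x|^2d\nu_j .
\end{equation}
Let $K\ge1$. A shot is \emph{$(k,K)$-curved} if $\|\gamma\|_{C^{k+1}}\le K$, $|\gamma'|\ge1/K$, $\sup w+\Var w\le K$, where $\Var$ is the total variation, and
\begin{equation}\label{type}
\sum_{i=1}^k|u\cdot\gamma^{(i)}(t)|\ge\frac1K\qquad\text{for all $t$ and all unit vectors $u$.}
\end{equation}
For $d=k=2$ this says that the curvature does not vanish. For $d=k=3$ it says the same of curvature and torsion.

The main example is that of \emph{random interleaves}. Take a smooth arm with $|\gamma(r)|=r$ satisfying \eqref{type}. Rotate it by a uniformly distributed $O\in SO(d)$, and use the density compensation $w(r)=|\mathbb S^{d-1}|r^{d-1}\mathbf 1_Q(O\gamma(r))$. Polar coordinates show that $\E\nu$ is Lebesgue measure on $Q$. By \eqref{type} and Rolle's theorem, the arm meets any hyperplane a bounded number of times, so $\Var w$ is bounded uniformly in $O$. In complex notation, the Archimedean spiral $r\exp(i\omega r)$, $\omega>0$, is admissible with $k=2$, since $\det(\gamma',\gamma'')=2\omega+\omega^3r^2$. The conical spiral $(r\sin\beta\exp(i\omega r),r\cos\beta)$, $0<\beta<\pi/2$, is admissible with $d=k=3$, since $\det(\gamma',\gamma'',\gamma''')=\sin^2\beta\cos\beta\,(6\omega^3+\omega^5r^2)$.

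Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $k$ and $K$.

\section{Main results}

\begin{theorem}\label{upper}
Let either $d=2$, $k\ge2$ and $\vartheta=k/(k+1)$, or $d=k=3$ and $\vartheta=5/6$. Let $A$ be formed from $m$ independent copies of a random $(k,K)$-curved shot such that $\E\nu=p(\xi)\,d\xi$ with $p\le K$. Let $s\ge1$ be an integer and $0<\delta,\varepsilon<1$.
\begin{itemize}
\item[(i)] If
\begin{equation}\label{mbound}
m\ge C\delta^{-2}s^\vartheta\ln^5(2s/\delta)\ln(2/\varepsilon),
\end{equation}
then with probability at least $1-\varepsilon$,
\begin{equation}\label{RIP}
\Big|\|Ax\|^2-\int_Q|\hat x|^2p\,d\xi\Big|\le\delta\|x\|_2^2\qquad\text{for all $s$-sparse }x\in\ell^1(\Z^d).
\end{equation}
\item[(ii)] Suppose also that $p\ge1/K$ on $Q$. If $m\ge Cs^\vartheta\ln^5(2s)\ln(2/\varepsilon)$, the following holds with probability at least $1-\varepsilon$. For all $x\in\ell^1(\Z^d)$ and $y$ with $\|Ax-y\|\le\eta$, every solution $z$ of \eqref{BP} satisfies
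\[
\|z-x\|_2\le4\sqrt K\,\eta+s^{-1/2}\min_{|S|\le s}\|x_{S^c}\|_1 .
\]
For $\eta=0$, every $s$-sparse $x$ is the unique solution of \eqref{BP}.
\end{itemize}
\end{theorem}

\begin{rem}
The density $p$ need not be constant, so the anisotropic situation of \cite{CK} is included. For random interleaves $p=1$ on $Q$, and \eqref{RIP} is the usual RIP. For images in a cube of side $N$, the readout may be discretised: moving the weight to a grid of step $h$ in $t$ changes the entries of $A^*A$ by $O(Nh)$, and hence $\delta$ by $O(sNh)$.
\end{rem}

To state lower bounds that hold for every decoder, let $\Gamma=Q\cap\bigcup_j\gamma_j([0,1])$ and define
\[
\mu_s(\Gamma)=\inf\Big\{\sup_{\xi\in\Gamma}|\hat x(\xi)|\ :\ x\text{ is $s$-sparse},\ \|x\|_2=1\Big\}.
\]
At any noise level above $\mu_s(\Gamma)$, some $s$-sparse unit vector cannot be distinguished from zero.

\begin{theorem}\label{lower}
Consider $m$ arbitrary shots.
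\begin{itemize}
\item[(a)] Suppose that $\|\gamma_j\|_{C^d}\le K$ and that $\frac12\|x\|_2^2\le\|Ax\|^2\le\frac32\|x\|_2^2$ for all $s$-sparse $x$. Then $m\ge cs^{2/3}$ if $d=2$, and $m\ge cs^{5/6}$ if $d=3$.
\item[(b)] Let $d=2$, $\|\gamma_j\|_{C^2}\le K$ and $|\gamma_j'|\ge1/K$. Suppose that $Q$ contains an open disc of radius $1/K$ in which no point is visited twice. Then
\[
\mu_s(\Gamma)\le C\sqrt s\,\exp\big(-c(s/m^{3/2})^{1/2}\big).
\]
\end{itemize}
Now let $d=2$ and $\gamma_j=e(\theta_j)\gamma$, where $\gamma$ is a smooth arm with $|\gamma(r)|=r$. The constants below may depend on the arm, but not on the angles.
\begin{itemize}
\item[(c)] Suppose that for some $0<r_0<2^{-1/2}$, the distance from $\gamma(r)$ to the tangent line at $\gamma(r_0)$ is $O(|r-r_0|^k)$. Then
\[
\mu_s(\Gamma)\le C\sqrt s\,\exp\big(-c(s/m^{1+1/k})^{1/2}\big).
\]
If the arm is straight near $r_0$, this holds with $1/k=0$.
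\item[(d)] If $\theta_j=\theta_0+j\theta$ for some real $\theta_0,\theta$, then $\mu_s(\Gamma)\le C\sqrt s\,\exp\big(-c(s/m)^{1/3}\big)$.
\end{itemize}
\end{theorem}

Suppose that a decoder is allowed to amplify noise by any fixed power of $s$. Parts (b), (c) and (d) still force, respectively,
\[
m\gtrsim(s/\ln^2s)^{2/3},\qquad m\gtrsim(s/\ln^2s)^{k/(k+1)},\qquad m\gtrsim s/\ln^3s .
\]
Thus all exponents in Theorem~\ref{upper}(i) are sharp, and in the plane they are sharp for stable recovery itself.

\begin{rem}
The non-crossing hypothesis in (b) is needed, by a standard product-code argument. A set of $s$ pixels is the union of a set with at most $\sqrt s$ pixels per row and a set with at most $\sqrt s$ pixels per column. The one-dimensional null space property, applied to rows and columns, therefore recovers $N\times N$ images from $\sqrt s\ln^{O(1)}N$ horizontal and vertical lines. By (a), such a scheme does not have the RIP when this number is $o(s^{2/3})$.
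\end{rem}

\section{Proofs}

\subsection{Upper bounds}

Theorem~\ref{upper} rests on a restricted isometry principle for general random blocks.

\begin{prop}\label{blocks}
Let $\mathcal S$ be any family of subsets of $\{1,\dots,n\}$ and let $\Lambda\ge1$. Let $W$ and $H$ be random positive semidefinite $n\times n$ matrices with $\|\E W\|\le1$ and $\|\E H\|\le1$. Put $T=W-H$ and assume that almost surely
\begin{equation}\label{split}
\|H\|\le\Lambda,\qquad\max_{S\in\mathcal S}\|T_S\|_F\le\Lambda .
\end{equation}
Let $(W_j,H_j)$, $j\le m$, be independent copies, let $0<\delta,\varepsilon<1$, and put $L=\ln^3(2m)\ln(2n)$. There is a numerical constant $C$ such that, if $m\ge C\delta^{-2}\Lambda(L+\ln(1/\varepsilon))$, then with probability at least $1-\varepsilon$,
\[
\max_{S\in\mathcal S}\Big\|\Big(\frac1m\sum_{j=1}^mW_j-\E W\Big)_S\Big\|\le\delta .
\]
\end{prop}

For $H=0$ and $W$ of rank one with bounded entries, this is the theorem of Rudelson and Vershynin \cite{RV}, up to the form of the logarithms. We keep their scheme of symmetrisation and chaining. The new step is the covering lemma below. It applies Maurey's empirical method to both arguments of a quadratic form, and uses medians as in \cite{AMS}.

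Let $\mathcal X$ be the finite set of vectors $x$ with $\|x\|_2\le1$, supported in a member of $\mathcal S$, with coordinates in $(8n)^{-1}(\Z+i\Z)$. Rounding towards zero moves a unit vector by at most $1/4$. Hence, for Hermitian $M$,
\begin{equation}\label{net}
\max_{S\in\mathcal S}\|M_S\|\le2\max_{x\in\mathcal X}|\langle Mx,x\rangle| .
\end{equation}
Put $f_j(x)=\langle T_jx,x\rangle$ and $g_j(x)=\langle(W_j+H_j)x,x\rangle$. Then $|f_j|\le\min(g_j,\Lambda)$ on $\mathcal X$.

\begin{lemma}\label{cover}
Fix positive semidefinite $W_j,H_j$, $j\le m$, satisfying \eqref{split}. For every integer $\ell\ge1$ there is a set $\mathcal N_\ell\subset\R^m$ with $\ln|\mathcal N_\ell|\le C\ell\ln(2m)\ln(2n)$ such that each $x\in\mathcal X$ admits $v\in\mathcal N_\ell$ with
\[
|f_j(x)-v_j|\le13\sqrt{\Lambda g_j(x)/\ell}\qquad\text{for all }j\le m .
\]
\end{lemma}

\begin{proof}
Let $x\in\mathcal X$ be supported in $S\in\mathcal S$, and put $u=\Lambda/\ell$. By \eqref{split}, $\|(W_j)_S\|\le2\Lambda$. A positive semidefinite $M$ satisfies $\|Mx\|_2^2\le\|M\|\langle Mx,x\rangle$. Therefore
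\begin{equation}\label{Tx}
\|(T_j)_Sx\|_2^2\le2\|(W_j)_Sx\|_2^2+2\|(H_j)_Sx\|_2^2\le4\Lambda g_j(x).
\end{equation}

Let $(\mathbf e_a)$ be the canonical basis. Let $Y$ equal $\mathbf e_a/\overline{x_a}$ with probability $|x_a|^2$, and $0$ with the remaining probability. Then $\E Y=x$ and $\E YY^*\preceq I_S$. Let $U$ and $V$ be independent, each the average of $\ell$ independent copies of $Y$. Both have mean $x$ and covariance at most $I_S/\ell$. In the identity
\[
\langle T_jU,V\rangle-f_j(x)=\langle T_j(U-x),x\rangle+\langle T_jx,V-x\rangle+\langle T_j(U-x),V-x\rangle
\]
the three terms are centred and uncorrelated. By \eqref{split} and \eqref{Tx},
\[
\E|\langle T_jU,V\rangle-f_j(x)|^2\le\frac2\ell\|(T_j)_Sx\|_2^2+\frac1{\ell^2}\|(T_j)_S\|_F^2\le9u\max(u,g_j(x)).
\]
By Chebyshev's inequality, $\operatorname{Re}\langle T_jU,V\rangle$ lies within $6\sqrt{u\max(u,g_j(x))}$ of $f_j(x)$ with probability at least $3/4$.

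Take $r$ independent copies of $(U,V)$, where $r$ is the least odd integer above $8\ln m$. Let $\tilde v_j$ be the median of the $r$ values of $\operatorname{Re}\langle T_jU,V\rangle$. By Hoeffding's inequality, for each $j$ the bound
\[
|\tilde v_j-f_j(x)|\le6\sqrt{u\max(u,g_j(x))}
\]
fails with probability at most $\exp(-r/8)<1/m$. Fix a realisation for which it holds for all $j$. Put $v_j=\tilde v_j$ if $|\tilde v_j|>7u$, and $v_j=0$ otherwise.

If $g_j(x)\le u$, then $|\tilde v_j|\le7u$, so $v_j=0$ and the error is $|f_j(x)|\le g_j(x)\le\sqrt{ug_j(x)}$. If $g_j(x)>u$, the error is at most $6\sqrt{ug_j(x)}+7u\le13\sqrt{ug_j(x)}$.

Finally, $v$ is determined by the $2r\ell$ sampled values of $Y$, through a rule that involves neither $x$ nor $S$. These values lie in a fixed set of at most $1+n(16n+1)^2$ vectors. This gives the bound on $|\mathcal N_\ell|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{blocks}]
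First fix the matrices. Write $f=(f_j)_{j\le m}$ and $\Upsilon=\max_{x\in\mathcal X}\sum_jg_j(x)$. For $0\le i\le i_1=\lceil\log_2m\rceil$, let $v^i(x)\in\mathcal N_{2^i}$ be given by Lemma~\ref{cover}, and put $v^{-1}(x)=0$. Then
\[
\|f(x)-v^i(x)\|_2\le13\sqrt{2^{-i}\Lambda\Upsilon}\qquad(-1\le i\le i_1),
\]
where the case $i=-1$ follows from $f_j^2\le\Lambda g_j$. The difference $v^i(x)-v^{i-1}(x)$ has norm at most $C\sqrt{2^{-i}\Lambda\Upsilon}$, and takes at most $\exp(C2^i\ln(2m)\ln(2n))$ values as $x$ varies. Also $\|f(x)-v^{i_1}(x)\|_1\le13\sqrt{\Lambda\Upsilon}$. Applying \eqref{massart} to each of the $i_1+1$ differences, we obtain, for a Rademacher sequence $(\epsilon_j)$,
\begin{equation}\label{rad}
\E_\epsilon\max_{x\in\mathcal X}\Big|\sum_j\epsilon_jf_j(x)\Big|\le C\sqrt{\Lambda L\Upsilon}.
\end{equation}

Now let the matrices be random, and put
\[
Z=\max_{S\in\mathcal S}\Big\|\sum_j(W_j-\E W)_S\Big\|,\qquad Z_H=\Big\|\sum_j(H_j-\E H)\Big\| .
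\]
We have $\|\E H^2\|\le\Lambda$ and $m\ge\Lambda L$, so Proposition~\ref{bernstein} gives $\E Z_H\le C\sqrt{m\Lambda L}$. Moreover $\Upsilon\le2m+Z+Z_H$. We apply \eqref{net} to $\sum_j(T_j-\E T)$, and then use \eqref{symm}, \eqref{rad} and Jensen's inequality:
\[
\E Z\le\E Z_H+C\sqrt{\Lambda L}\,\big(2m+\E Z+\E Z_H\big)^{1/2}.
\]
Solving this inequality gives $\E Z\le C\sqrt{m\Lambda L}$.

For a unit vector $x$ supported in a member of $\mathcal S$, the variable $\langle Wx,x\rangle$ lies in $[0,2\Lambda]$ and has mean at most $1$. Its variance is therefore at most $2\Lambda$. Proposition~\ref{talagrand}, applied to a countable dense set of such $x$, shows that with probability at least $1-\varepsilon$,
\[
Z\le C\Big(\sqrt{m\Lambda L}+\sqrt{m\Lambda\ln(1/\varepsilon)}+\Lambda\ln(1/\varepsilon)\Big)\le\delta m .\qedhere
\]
\end{proof}

We turn to the geometry. The measure of a $(k,K)$-curved shot satisfies
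\begin{equation}\label{decay}
\nu(B(\xi,r))\le Cr,\qquad|\hat\nu(z)|\le C|z|^{-1/k}.
\end{equation}
The first bound holds because $\gamma$ is bi-Lipschitz on intervals of length $c$. The second is Proposition~\ref{vdc}. The next lemma is the decomposition of Tomas \cite{To}, with a positive cutoff.

\begin{lemma}\label{tomas}
Let $\nu$ be a finite positive measure on $2Q$, $R\ge1$ and $0<\tau\le1$. Suppose that $\nu(B(\xi,1/R))\le\kappa_1R^{1-d}$ for all $\xi$, and that $|\hat\nu(z)|\le\kappa_2|z|^{-\tau}$. Put $\phi_R(\xi)=R^d\exp(-\pi R^2|\xi|^2)$ and $H=W_{\nu*\phi_R}$. Then $H\succeq0$, $\|H\|\le C\kappa_1R$, and all entries of $W_\nu-H$ have modulus at most $\pi\kappa_2R^{-\tau}$.
\end{lemma}

\begin{proof}
Let $\nu^\#$ be the $\Z^d$-periodisation of $\nu$. Then $H$ is the Fourier multiplier on $\ell^2(\Z^d)$ with symbol $\nu^\#*\phi_R\ge0$. Every cube of side $1/R$ has $\nu^\#$-measure at most $C\kappa_1R^{1-d}$. Summing the Gaussian over a grid of such cubes gives $\nu^\#*\phi_R\le C\kappa_1R$. The entries of $W_\nu-H$ are $\hat\nu(z)(1-\exp(-\pi|z|^2/R^2))$, and the second factor is at most $\min(1,\pi|z|^2/R^2)\le\pi(|z|/R)^\tau$.
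\end{proof}

In the plane this lemma is applied to the shot itself. In space that would only give the exponent $6/7$, so we apply it to the surface of chords of the shot. The result is a Schatten-class restriction estimate, of the kind studied for hypersurfaces in \cite{FS}.

\begin{lemma}\label{space}
If $d=k=3$ and $|S|\le s$, then $\|(W_\nu)_S\|_F^2\le Cs^{5/3}\ln(2s)$ for every $(3,K)$-curved shot.
\end{lemma}

\begin{proof}
By the triangle inequality we may assume that $w$ is supported in an interval $I$ of small length $c_0=c_0(K)$. Fix $t_0\in I$. We have
\[
\|(W_\nu)_S\|_F^2=\sum_{a,a'\in S}|\hat\nu(a-a')|^2=2\iint_{t<t'}\big|\widehat{\mathbf 1_S}(\gamma(t')-\gamma(t))\big|^2w(t)w(t')\,dt\,dt' .
\]
Since $|\widehat{\mathbf 1_S}|\le s$, the region $t'-t\le s^{-1/3}$ contributes at most $Cs^{5/3}$. The rest is covered by $O(\ln(2s))$ regions $h<t'-t\le2h$ with $s^{-1/3}\le h\le c_0$. Let $\nu_h$ be the image of $w(t)w(t')\,dt\,dt'$ on such a region under $(t,t')\mapsto\gamma(t')-\gamma(t)$.

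Write $t'=t+hv$. Then $(v,t)$ ranges over a convex set with $1<v\le2$, we have $dt\,dt'=h\,dt\,dv$, and
\[
\gamma(t')-\gamma(t)=h\Phi(v,t),\qquad\Phi(v,t)=\int_0^v\gamma'(t+hy)\,dy .
\]
The map $\Phi$ is bounded in $C^3$, and
\begin{equation}\label{Phi}
\partial_v\Phi=\gamma'(t_0)+O(c_0),\qquad\partial_t\Phi=v\gamma''(t_0)+O(c_0),\qquad\partial_t^2\Phi=v\gamma'''(t_0)+O(c_0).
\end{equation}
By \eqref{type} there is a linear map $P:\R^3\to\R^2$ of norm at most $C$ sending $\gamma'(t_0)$ and $\gamma''(t_0)$ to the two basis vectors. The Jacobian matrix of $P\Phi$ is $\operatorname{diag}(1,v)+O(c_0)$. For small $c_0$ its symmetric part is at least half the identity. Integration along segments shows that $\Phi$ is bi-Lipschitz, whence
\[
\nu_h(B(\xi,r))\le Ch(r/h)^2=Cr^2/h .
\]
Next let $u$ be a unit vector. By \eqref{type} and \eqref{Phi}, one of $|\partial_v(u\cdot\Phi)|$, $|\partial_t(u\cdot\Phi)|$, $|\partial_t^2(u\cdot\Phi)|$ is at least $1/(6K)$ on the whole domain. The amplitude $w(t)w(t+hv)$ has bounded variation in each variable. Proposition~\ref{vdc} with $k=2$, in the corresponding variable, gives
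\[
|\hat\nu_h(z)|\le Ch(h|z|)^{-1/2}.
\]
We apply Lemma~\ref{tomas} with $\kappa_1=C/h$, $\kappa_2=C\sqrt h$, $\tau=1/2$ and $R=hs^{2/3}\ge1$:
\[
\int|\widehat{\mathbf 1_S}|^2d\nu_h\le C(R/h)s+C(h/R)^{1/2}s^2\le Cs^{5/3}.
\]
Summing over $h$ completes the proof.
\end{proof}

The passage from isometry to recovery is standard \cite{FR}. We give it in a form that also serves in Section~5.

\begin{lemma}\label{recover}
(i) If \eqref{RIP} holds for $2s$-sparse vectors, then for every $v\in\ell^1(\Z^d)$,
\begin{equation}\label{allv}
\Big|\|Av\|^2-\int_Q|\hat v|^2p\,d\xi\Big|\le\delta\big(\|v\|_2+s^{-1/2}\|v\|_1\big)^2 .
\end{equation}
(ii) Let $\|\cdot\|_*$ be a weighted $\ell^1$ norm, $A$ a linear map and $S$ a set such that, for all $v$,
\begin{equation}\label{nsp}
\|v_S\|_*\le\|v\|_2,\qquad\|v\|_2\le\kappa\|Av\|+\tfrac18\big(\|v\|_2+\|v\|_*\big).
\end{equation}
If $\|A(z-x)\|\le2\eta$ and $\|z\|_*\le\|x\|_*$, then $\|z-x\|_2\le4\kappa\eta+\|x_{S^c}\|_*$.
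\end{lemma}

\begin{proof}
(i) Split $v$ into blocks $v^0,v^1,\dots$ of $s$ entries, in order of decreasing modulus. Then $\|v^{i+1}\|_2\le s^{-1/2}\|v^i\|_1$. The Hermitian form in \eqref{RIP}, evaluated on $(v^i,v^j)$, has modulus at most $\delta\|v^i\|_2\|v^j\|_2$. Sum over $i$ and $j$.

(ii) Put $v=z-x$. From $\|z\|_*\le\|x\|_*$ we get $\|v\|_*\le2\|v_S\|_*+2\|x_{S^c}\|_*$. Hence \eqref{nsp} gives $\frac58\|v\|_2\le2\kappa\eta+\frac14\|x_{S^c}\|_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
We first reduce to a finite cube whose size depends only on $s$ and $\delta$. The matrix $M=\frac1m\sum_jW_{\nu_j}-\E W_\nu$ is translation invariant, and by \eqref{decay} its entries satisfy $|M_{aa'}|\le C_0|a-a'|^{-1/k}$. Put $\rho=\lceil(2C_0s/\delta)^k\rceil$. Given an $s$-sparse $x$, join two points of its support when their distance is at most $\rho$. Pairs in different connected components contribute at most
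\[
C_0\rho^{-1/k}\|x\|_1^2\le\tfrac\delta2\|x\|_2^2
\]
to $|\langle Mx,x\rangle|$. Each component can be translated into $\{0,\dots,s\rho\}^d$. It therefore suffices to prove \eqref{RIP} with $\delta/2$ on this cube. Its cardinality $n$ satisfies $\ln(2n)\le C\ln(2s/\delta)$.

Restrict all matrices to the cube, and let $\mathcal S$ consist of its subsets of size at most $s$. We have $\|\E W_\nu\|\le K$. If $d=2$, take $H$ from Lemma~\ref{tomas} with $R=s^{k/(k+1)}$. By \eqref{decay},
\[
\|H\|\le CR=Cs^\vartheta,\qquad\|(W_\nu-H)_S\|_F\le CsR^{-1/k}=Cs^\vartheta .
\]
The symbol of $\E H$ is the periodisation of $p*\phi_R$, so $\|\E H\|\le K$. If $d=3$, take $H=0$ and use Lemma~\ref{space}. In both cases Proposition~\ref{blocks} applies to $W_\nu/K$ and $H/K$, with $\Lambda=Cs^\vartheta\ln^{1/2}(2s)$ and accuracy $\delta/(2K)$. Since $m/\ln^3(2m)$ is increasing for large $m$, its condition on $m$ follows from \eqref{mbound}. This proves (i).

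For (ii), use (i) with $2s$ and $\delta=1/(64K)$. As $p\ge1/K$, inequality \eqref{allv} implies \eqref{nsp} with $\kappa=\sqrt K$, $\|\cdot\|_*=s^{-1/2}\|\cdot\|_1$ and any $S$ of size at most $s$. Lemma~\ref{recover}(ii) then applies to every feasible $z$ with $\|z\|_1\le\|x\|_1$, which gives both assertions.
\end{proof}

\begin{rem}
Let $\nabla$ be the discrete gradient. Its components act on $\hat x$ by multipliers of modulus at most $2$, so $\|A\nabla v\|\le2\sqrt d\,\|Av\|$. By Minkowski's inequality, \eqref{nsp} extends to vector fields. On the event of Theorem~\ref{upper}(ii), every image with an $s$-sparse gradient is therefore the unique minimiser of the total variation $\|\nabla z\|_1$ among images with the same data. In particular, $O(N^{2/3}\ln^5N)$ random spirals recover all $N\times N$ piecewise constant images with $O(N)$ edge pixels.
\end{rem}

\begin{rem}
Spirals with many turns can be treated with constants independent of their number. For the arm $re(Nr)$, the turn at radius about $r$ is a $(2,C)$-curved shot, dilated by $r$ and multiplied by the mass $r/N$. Summing \eqref{decay} over the turns gives $|\hat\nu(z)|\le C|z|^{-1/2}$ and $\nu(B(\xi,\rho))\le C(\rho/N+\rho^2)$. With $R=(sN)^{2/3}$, the same proof yields Theorem~\ref{upper} with $s^\vartheta$ replaced by $1+s^{2/3}N^{-1/3}$. We do not claim that the dependence on $N$ is sharp.
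\end{rem}

\subsection{Lower bounds}

The first lemma constructs sparse images that are nearly invisible. The second finds a gap between non-crossing curves in which to hide their spectrum.

\begin{lemma}\label{ghost}
Let $\mathcal R\subset\R^2$ be an open rectangle with centre $\xi_0$ and half-sides $\alpha,\beta\le1/4$. Let $\omega\in\R^2$, and put $b=2$ if $\omega=0$ and $b=3$ otherwise. For each $s\ge1$ there is an $s$-sparse unit vector $x$ such that
\[
|\hat x(\xi)|\le C\sqrt s\,\exp\big(-c(s\alpha\beta)^{1/b}\big)
\]
at every $\xi\notin\mathcal R+\Z^2$, and at every $\xi\in\mathcal R$ with $|\cos(\pi\omega\cdot(\xi-\xi_0))|\le1/\pi$. The constants are numerical.
\end{lemma}

\begin{proof}
Let $q\ge4$ be even, let $\sinc t=\sin(\pi t)/(\pi t)$, and let $\zeta_1,\zeta_2$ be coordinates along the sides of $\mathcal R$. The non-negative function
\[
F(\zeta)=\big(\sinc(\zeta_1/\alpha)\,\sinc(\zeta_2/\beta)\,\cos(\pi\omega\cdot\zeta)\big)^q
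\]
is the Fourier transform of a continuous function $g$. The support of $g$ lies in $q+1$ rectangles of size $q/\alpha\times q/\beta$, which coincide if $\omega=0$. So $x_a=g(a)e(a\cdot\xi_0)$ has at most $C_1q^b/(\alpha\beta)$ non-zero entries. Poisson summation gives
\[
\hat x(\xi)=\sum_{a\in\Z^2}F(\xi-\xi_0+a),\qquad\text{and hence}\quad\|x\|_1\ge\hat x(\xi_0)\ge1 .
\]
If $\xi_0+\zeta\notin\mathcal R$, then $\max(|\zeta_1|/\alpha,|\zeta_2|/\beta)\ge\max(1,|\zeta|)$, so $F(\zeta)\le\pi^{-q}\max(1,|\zeta|)^{-4}$. At the points $\xi$ in the statement, this bounds every term of the sum except possibly the term $a=0$, which is then at most $\pi^{-q}$ because of the cosine. Thus $|\hat x(\xi)|\le C\pi^{-q}$.

Take the largest even $q$ with $C_1q^b\le s\alpha\beta$, and normalise, using $\|x\|_2\ge s^{-1/2}$. If no such $q\ge4$ exists, then $s\alpha\beta$ is bounded and a single pixel satisfies the claim.
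\end{proof}

\begin{lemma}\label{hole}
Consider at most $m$ planar curves with $\|\gamma_j\|_{C^2}\le K$ and $|\gamma_j'|\ge1/K$, and an open disc $D$ of radius at least $1/K$ in which no point is visited twice. Then $D$ contains a rectangle that meets none of the curves, with half-sides $\alpha,\beta\le1/4$ and $\alpha\beta\ge cm^{-3/2}$.
\end{lemma}

\begin{proof}
Put $h=c_0m^{-1/2}$, with $c_0$ small and chosen last. Until then, no constant depends on $c_0$. Increasing $m$ by a bounded factor if necessary, we may assume $mh\ge1$.

The disc $D$ contains at least $ch^{-2}\ge8m$ disjoint closed discs of radius $2h$. The curves have at most $2m$ endpoints and total length at most $Km$. So one of these discs contains no endpoint and carries length at most $Cmh^2$. By the Banach indicatrix formula, some concentric circle with radius in $[h,2h]$ meets the curves at most $Cmh$ times. Let $D'$ be the disc that it bounds. The curves traverse $D'$ in $n\le Cmh$ disjoint simple arcs, with distinct endpoints on the circle.

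Since $|\gamma_j(t)-\gamma_j(t')|\ge|t-t'|/(2K)$ for $|t-t'|\le K^{-2}$, each arc has duration at most $Ch$. It therefore lies within $Ch^2=Cc_0^2/m$ of its chord. By the Jordan curve theorem, the endpoints of two disjoint arcs do not interlace on the circle. Hence the chords are disjoint too, and they cut $D'$ into $n+1$ convex cells.

One cell has area at least $\pi h^2/(n+1)\ge ch/m$. By John's ellipse theorem it contains a rectangle of area at least $ch/m$. The sides of this rectangle are at most $4h$, so both are at least $c/m$. The concentric rectangle of half the size is thus at distance at least $c/m$ from every chord. For small $c_0$ it misses the arcs, and its area is at least $cc_0m^{-3/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
(a) This is a lattice version of Knapp's example. Testing on one pixel gives $\frac1m\sum_j\int w_j\ge\frac12$. For any integer $N\ge1$ there are therefore a shot $(\gamma,w)$ and an interval $I$ of length $1/N$ with $\int_Iw\ge1/(2N)$. Fix $t_0\in I$. Sort the points $a\in\{1,\dots,N^d\}^d$ by their position up to $c_0N^d$, and by the values $a\cdot\gamma^{(i)}(t_0)$ up to $c_0N^i$ for $1\le i<d$. If $c_0$ is small, Taylor's formula gives, for $a,a'$ in the same class,
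\[
|(a-a')\cdot(\gamma(t)-\gamma(t_0))|\le1/8\qquad(t\in I).
\]
There are at most $CN^{d(d-1)/2}$ classes, so one has at least $cN^{d(d+1)/2}$ elements. Choose $N\le Cs^{2/(d(d+1))}$ so that it contains a set $S$ of size $s$. The unit vector $x_a=s^{-1/2}e(a\cdot\gamma(t_0))\mathbf 1_S(a)$ satisfies $|\hat x(\gamma(t))|^2\ge s/2$ on $I$. Hence $\frac32\ge\|Ax\|^2\ge s/(4mN)$, which is the claim.

(b) Apply Lemma~\ref{ghost} with $\omega=0$ to the rectangle $\mathcal R$ of Lemma~\ref{hole}. As $\mathcal R$ lies in the interior of $Q$, its other integer translates miss $Q$, and hence miss $\Gamma$.

(c) For $r>0$ define a smooth function $\varphi$ with values in $\R/\Z$ by $\varphi(e(\theta)\gamma(r))=\theta$. The $j$-th shot is the level set $\varphi=\theta_j$. Since $r_0<2^{-1/2}$, there is an interval of values of $\theta$ for which $\xi_0=e(\theta)\gamma(r_0)$ lies in $Q$ at distance at least $c$ from its boundary. Choose $\theta$ in this interval at distance at least $c/m$ from all the $\theta_j$, modulo $1$. In tangential and normal coordinates at $\xi_0$, the hypothesis gives
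\[
|\varphi(\xi_0+\zeta)-\theta|\le C(|\zeta_1|^k+|\zeta_2|)\qquad(|\zeta|\le c).
\]
The term $|\zeta_1|^k$ is absent in the straight case. So a rectangle with half-sides $cm^{-1/k}$ and $c/m$ misses $\Gamma$, and we conclude as in (b).

(d) By Dirichlet's theorem there is an integer $1\le n\le40m$ such that $n\theta$ is within $1/(40m)$ of $\Z$. With $\varphi$ as above, $\psi=n(\varphi-\theta_0)$ is then within $1/40$ of $0$, modulo $1$, on $\Gamma\setminus\{0\}$. Choose $\xi_0$ with $|\xi_0|=1/4$ and $\psi(\xi_0)=1/2$, and put $\omega=\nabla\psi(\xi_0)\ne0$. Let $\mathcal R$ be a square centred at $\xi_0$ with half-side $cm^{-1/2}$. The second derivatives of $\psi$ are $O(m)$ there. For small $c$, $\psi(\xi)$ therefore differs from $\frac12+\omega\cdot(\xi-\xi_0)$ by at most $1/40$ on $\mathcal R$. It follows that
\[
|\cos(\pi\omega\cdot(\xi-\xi_0))|\le\sin(\pi/20)<1/\pi\qquad\text{on }\Gamma\cap\mathcal R,
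\]
and Lemma~\ref{ghost} applies with $b=3$.
\end{proof}

\section{Optimal sampling strategies}

We now consider functions on $\R^2$ that are sparse by levels in the sense of \cite{AHPR}. We use the tensor Meyer basis \cite{Da}, with a smooth $\hat\phi$ equal to $1$ on $[-\frac25,\frac25]$ and supported in $[-\frac35,\frac35]$. The transform $\hat\psi$ of the wavelet is then supported in $\frac25\le|t|\le\frac65$. Level $l\ge0$ consists of the functions $2^l\Psi(2^l\cdot-a)$, where $a\in\Z^2$ and $\Psi$ is one of $\psi\otimes\phi$, $\phi\otimes\psi$, $\psi\otimes\psi$. The scaling functions are added to level $0$.

Fix $J\ge0$ and sparsities $s_0,\dots,s_J\ge1$. For a summable sequence $x=(x^0,\dots,x^J)$ of coefficients on these levels, let $f_x$ be the corresponding function. With the level weights of \cite{TG}, put
\[
\|x\|_*=\sum_{l=0}^J\frac{\|x^l\|_1}{\sqrt{(J+1)s_l}} .
\]

We sample along the arm $\gamma(r)=r\exp(i\ln(1+r))$, which is Archimedean near the origin and logarithmic at infinity. Let $\theta_1,\theta_2,\dots$ be independent and uniform on $[0,1]$. Put $I_0=[0,1]$ and $I_j=(2^{j-1},2^j]$ for $1\le j\le J+1$. In the ring $|\xi|\in I_j$ we use the first $m_j$ rotations, so that
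\[
\|Ax\|^2=\sum_{j=0}^{J+1}\frac1{m_j}\sum_{i=1}^{m_j}\int_{I_j}\big|\hat f_x(e(\theta_i)\gamma(r))\big|^2\,2\pi r\,dr .
\]
If $m_j$ is non-decreasing, the trajectory consists of continuous spiral shots that start at various radii and meet only at the origin.

\begin{theorem}\label{wavelet}
Let $t_j=(J+1)\max_{|l-j|\le1}s_l$. There is a numerical constant $C$ such that, if
\[
m_j\ge C\,t_j^{2/3}\ln^5(2t_j)\ln\big(2(J+2)/\varepsilon\big)\qquad(0\le j\le J+1),
\]
the following holds with probability at least $1-\varepsilon$. Whenever $\|Ax-y\|\le\eta$, every minimiser $z$ of $\|z\|_*$ subject to $\|Az-y\|\le\eta$ satisfies
\[
\|f_z-f_x\|_{L^2}\le4\eta+\|x_{S^c}\|_*
\]
for every set $S$ with at most $s_l$ elements on level $l$.
\end{theorem}

\begin{proof}
Fix $j$ and put $\lambda=2^{j+3}$. The arm satisfies $|\gamma'|\ge1$, $|\gamma^{(i)}(r)|\le C(1+r)^{1-i}$ for $i\le3$, and
\[
\det(\gamma',\gamma'')=\frac{2+r}{(1+r)^2}+\frac{r^2}{(1+r)^3}\ge\frac1{1+r}.
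\]
Dilate the piece $\gamma(I_j)$ by $1/\lambda$, reparametrise it affinely by $[0,1]$, and divide its weight $2\pi r\,dr$ by $\lambda^2$. The result is a $(2,K)$-curved shot with a numerical $K$. Under a random rotation, its mean density is the indicator of the dilated ring, which lies in $Q$. By Theorem~\ref{upper}(i), Lemma~\ref{recover}(i) and a union bound, with probability at least $1-\varepsilon$ inequality \eqref{allv} holds in every ring, with $s=t_j$ and a small numerical $\delta$.

Let $v$ be a coefficient sequence. Only the levels with $|l-j|\le1$ contribute to $\hat f_v$ in ring $j$. Let $g$ be the part of $f_v$ on these levels. Its spectrum lies in $\lambda Q$. Hence the sequence $u_a=\lambda^{-1}g(a/\lambda)$ satisfies $\hat u(\xi)=\lambda\hat g(\lambda\xi)$ on $Q$, and
\[
\|u\|_2^2=\sum_{|l-j|\le1}\|v^l\|_2^2,\qquad\|u\|_1\le C\sum_{|l-j|\le1}\|v^l\|_1 .
\]
The last bound holds because the generators are Schwartz functions and $\frac1{16}\le2^l/\lambda\le\frac14$. Apply \eqref{allv} to $u$ and sum over $j$. The rings cover the spectrum of $f_v$, so
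\[
\big|\|Av\|^2-\|v\|_2^2\big|\le C\delta\big(\|v\|_2+\|v\|_*\big)^2 .
\]
Choose $C\delta=1/64$. This gives the second inequality in \eqref{nsp} with $\kappa=1$, and the first follows from the Cauchy--Schwarz inequality. Lemma~\ref{recover}(ii) concludes the proof.
\end{proof}

The exponent cannot be improved on any one level, however densely the rest of k-space is sampled.

\begin{prop}\label{waveletlower}
Let $\Gamma\subset\R^2$ be any set, let $0\le l\le J$, and let $D$ be the open disc with centre $(\frac7{10},0)$ and radius $\frac1{10}$. Suppose that $D\cap2^{-l}\Gamma$ is covered by $m$ curves satisfying the hypotheses of Lemma~\ref{hole}. Then there is a combination $f$ of at most $s_l$ wavelets of level $l$ with $\|f\|_{L^2}=1$ and
\[
\sup_\Gamma|\hat f|\le C2^{-l}\sqrt{s_l}\,\exp\big(-c(s_l/m^{3/2})^{1/2}\big).
\]
\end{prop}

\begin{proof}
Take $\mathcal R\subset D$ from Lemma~\ref{hole}, and $x$ from Lemma~\ref{ghost} with $\omega=0$. With $\Psi=\psi\otimes\phi$, put $f=\sum_ax_a2^l\Psi(2^l\cdot-a)$. Then $\hat f(2^l\xi)=2^{-l}\hat\Psi(\xi)\hat x(\xi)$. We have $|\hat\Psi|\le1$, and the supports of $\hat\phi$ and $\hat\psi$ show that $\hat\Psi$ vanishes on $D+a$ for every $a\in\Z^2\setminus\{0\}$. So the bound of Lemma~\ref{ghost} applies wherever $\xi\in2^{-l}\Gamma$ and $\hat\Psi(\xi)\ne0$.
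\end{proof}

Suppose that consecutive sparsities are comparable. A ring of radius $2^j$ has area of order $4^j$, and each arc in it has length of order $2^j$. Theorem~\ref{wavelet} and Proposition~\ref{waveletlower} therefore identify the optimal length per unit area, among non-crossing shots of curvature $O(1/|\xi|)$:
\begin{equation}\label{density}
\text{density}(\xi)\approx\frac{s_j^{2/3}}{|\xi|}\qquad\text{for }|\xi|\approx2^j,
\end{equation}
up to logarithms of the sparsities and of the resolution $2^J$.

\begin{rem}
The usual model for images with edges is $s_j\approx2^j$. Formula \eqref{density} then gives the density $|\xi|^{-1/3}$, whereas isolated samples are drawn with density $s_j4^{-j}\approx|\xi|^{-1}$. Optimality here refers to the class of all images with these sparsities by levels.
\end{rem}

\section{Conclusion}

The number of smooth shots needed for uniform sparse recovery is a Fourier restriction exponent. Randomly rotated spirals need $s^{2/3}$ shots, up to logarithms, and this is optimal among non-crossing trajectories of bounded curvature. Straight spokes and constant angle increments both lose this gain. Formula \eqref{density} gives the explicit strategy sought in \cite{CK} for planar spirals.

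We have not optimised the constants or the logarithms, so the comparisons are asymptotic. In three dimensions the exponent $5/6$ is proved optimal only for the RIP. Whether stable recovery from twisted shots, or from curved planar shots that cross, is possible with a smaller exponent is not settled here.

\section*{Appendix}

\begin{prop}[Symmetrisation and maximal inequality \cite{FR}]
Let $(\epsilon_j)$ be a Rademacher sequence. If $f_1,\dots,f_m$ are independent integrable random functions on a finite set, independent of $(\epsilon_j)$, then
\begin{equation}\label{symm}
\E\max_x\Big|\sum_j(f_j(x)-\E f_j(x))\Big|\le2\,\E\max_x\Big|\sum_j\epsilon_jf_j(x)\Big| .
\end{equation}
For a finite set $\mathcal N\subset\R^m$,
\begin{equation}\label{massart}
\E\max_{v\in\mathcal N}\Big|\sum_j\epsilon_jv_j\Big|\le\sqrt{2\ln(2|\mathcal N|)}\,\max_{v\in\mathcal N}\|v\|_2 .
\end{equation}
\end{prop}

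\begin{prop}[Matrix Bernstein inequality \cite{Tr}]\label{bernstein}
Let $X_j$ be independent centred Hermitian $n\times n$ matrices with $\|X_j\|\le b$, and put $\sigma^2=\|\sum_j\E X_j^2\|$. Then
\[
\E\Big\|\sum_jX_j\Big\|\le\sqrt{2\sigma^2\ln(2n)}+\tfrac b3\ln(2n).
\]
\end{prop}

\begin{prop}[Talagrand's inequality \cite{Bo}]\label{talagrand}
Let $X_1,\dots,X_m$ be independent and identically distributed. Let $\mathcal F$ be a countable family of real functions with $\E F(X_1)=0$, $\E F(X_1)^2\le\sigma^2$ and $|F|\le b$. Put $Z=\sup_{F\in\mathcal F}|\sum_jF(X_j)|$. For a numerical constant $C$ and all $t>0$,
\[
\mathbb P\big(Z>2\E Z+C(\sigma\sqrt{mt}+bt)\big)\le\exp(-t).
\]
\end{prop}

\begin{prop}[Van der Corput's lemma {\cite[Chapter~VIII]{St}}]\label{vdc}
Let $I$ be an interval of length at most $K$, and let $\varphi$ be real with $\|\varphi\|_{C^{k+1}(I)}\le K$ and $\sum_{i=1}^k|\varphi^{(i)}|\ge1/K$. Then for all $\lambda>0$,
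\[
\Big|\int_Ie(\lambda\varphi(t))\,w(t)\,dt\Big|\le C\lambda^{-1/k}\big(\sup|w|+\Var w\big).
\]
\end{prop}

This form follows from the usual one by cutting $I$ into boundedly many intervals, on each of which one derivative is bounded below. For the first derivative, one integrates by parts using the bound on $\varphi''$.

\begin{thebibliography}{99}
\small
\bibitem{ABB} B.~Adcock, C.~Boyer, S.~Brugiapaglia, On oracle-type local recovery guarantees in compressed sensing, arXiv:1806.03789.
\bibitem{AHPR} B.~Adcock, A.~C.~Hansen, C.~Poon, B.~Roman, Breaking the coherence barrier: a new theory for compressed sensing, \emph{Forum Math. Sigma} 5 (2017).
\bibitem{AFST} G.~S.~Alberti, A.~Felisi, M.~Santacesaria, S.~I.~Trapasso, Compressed sensing for inverse problems and the sample complexity of the sparse Radon transform, arXiv:2302.03577.
\bibitem{AMS} N.~Alon, Y.~Matias, M.~Szegedy, The space complexity of approximating the frequency moments, \emph{J. Comput. System Sci.} 58 (1999).
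\bibitem{BBW1} J.~Bigot, C.~Boyer, P.~Weiss, An analysis of block sampling strategies in compressed sensing, arXiv:1305.4446.
\bibitem{Bo} O.~Bousquet, A Bennett concentration inequality and its application to suprema of empirical processes, \emph{C. R. Math. Acad. Sci. Paris} 334 (2002).
\bibitem{BBW2} C.~Boyer, J.~Bigot, P.~Weiss, Compressed sensing with structured sparsity and structured acquisition, arXiv:1505.01619.
\bibitem{CT} E.~J.~Cand\`es, T.~Tao, Near-optimal signal recovery from random projections: universal encoding strategies?, \emph{IEEE Trans. Inform. Theory} 52 (2006).
\bibitem{CCKW} N.~Chauffert, P.~Ciuciu, J.~Kahn, P.~Weiss, Variable density sampling with continuous trajectories, \emph{SIAM J. Imaging Sci.} 7 (2014).
\bibitem{CK} P.~Ciuciu, A.~Kazeykina, Anisotropic compressed sensing for non-Cartesian MRI acquisitions, arXiv:1910.14513.
\bibitem{Da} I.~Daubechies, \emph{Ten Lectures on Wavelets}, SIAM, 1992.
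\bibitem{Dr} S.~W.~Drury, Restrictions of Fourier transforms to curves, \emph{Ann. Inst. Fourier} 35 (1985).
\bibitem{FR} S.~Foucart, H.~Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.
\bibitem{FS} R.~L.~Frank, J.~Sabin, Restriction theorems for orthonormal functions, Strichartz inequalities, and uniform Sobolev estimates, \emph{Amer. J. Math.} 139 (2017).
\bibitem{IM} A.~Iosevich, A.~Mayeli, Uncertainty principles, restriction, Bourgain's $\Lambda_q$ theorem, and signal recovery, \emph{Appl. Comput. Harmon. Anal.} 76 (2025).
\bibitem{JNR} P.~Jaming, F.~Negreira, J.~L.~Romero, The Nyquist sampling rate for spiraling curves, arXiv:1811.01771.
\bibitem{RV} M.~Rudelson, R.~Vershynin, On sparse reconstruction from Fourier and Gaussian measurements, \emph{Comm. Pure Appl. Math.} 61 (2008).
\bibitem{SFB} K.~Savla, E.~Frazzoli, F.~Bullo, Traveling salesperson problems for the Dubins vehicle, \emph{IEEE Trans. Automat. Control} 53 (2008).
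\bibitem{St} E.~M.~Stein, \emph{Harmonic Analysis}, Princeton University Press, 1993.
\bibitem{To} P.~A.~Tomas, A restriction theorem for the Fourier transform, \emph{Bull. Amer. Math. Soc.} 81 (1975).
\bibitem{TG} Y.~Traonmilin, R.~Gribonval, Stable recovery of low-dimensional cones in Hilbert spaces: one RIP to rule them all, \emph{Appl. Comput. Harmon. Anal.} 45 (2018).
\bibitem{Tr} J.~A.~Tropp, An introduction to matrix concentration inequalities, \emph{Found. Trends Mach. Learn.} 8 (2015).
\end{thebibliography}

\end{document}
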